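# One Semidefinite Program Recovers Every Planted Two-Layer ReLU Network: Exact Training in Polynomial Size and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a two-layer ReLU network with weight decay is equivalent to a convex program, which recovers certain planted models much as $\ell_1$ minimization recovers sparse vectors. The analogy with compressed sensing lacks tractability, because the size of this program is exponential in the dimension $d$. We show that a single semidefinite relaxation of polynomial size is exact on planted data. The relaxation does not depend on the number $k$ of planted neurons. Under a deterministic condition on the data, it attains the global optimum of the training problem and returns the neurons without rounding. This holds simultaneously for all planted networks with $k$ neurons and a given angular separation, with arbitrary output weights. The condition is met by $O(d)$ samples of any data with bounded second moment, after a Gaussian perturbation. The constant is exponential in a power of $k$, and exponential growth is necessary for this relaxation: for Gaussian data and $k$ orthonormal neurons with balanced signs, it becomes tight at $n=e^{\Theta(k)}d$ samples.

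## I. Introduction

Compressed sensing rests on two facts. The planted signal is the solution of a convex program, and that program can be solved efficiently. Wang, Hua, Candès and Pilanci [1] developed the first fact for two-layer ReLU neural networks (NNs). Using the convex reformulation of [2], they gave Neural Isometry Conditions under which weight decay selects a planted model at every width. On random data they studied one neuron, and two antipodal or orthogonal normalized neurons as $n\to\infty$. They asked what happens for an arbitrary number of neurons.

The second fact has had no counterpart. The convex program has a block of variables for each activation pattern of the data, and there are exponentially many patterns. The isometry conditions quantify over the same patterns. Worst-case versions of the training problem are NP-hard [3]. We therefore ask whether a convex program of polynomial size can solve the training problem exactly when the labels come from a small network.

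We prove that it can. Our program replaces global activation patterns by joint moments of a bounded number of activations. That number is an absolute constant, however many neurons are planted. Table I lists the results. As in [1], *strong* recovery means that one data matrix works for all planted models at once.

| Planted model | Data | Condition | Conclusion | Result |
|---|---|---|---|---|
| $k$ ReLUs, separation $\Delta$ | deterministic | focusing condition | strong recovery | Thm. 2 |
| $k$ ReLUs, separation $\Delta$ | arbitrary, plus noise of level $\sigma$ | $n\ge e^{\mathrm{poly}(k/(\sigma\Delta))}d$ | strong recovery | Thm. 3, Cor. 1 |
| $k$ orthonormal ReLUs | Gaussian | $n\ge e^{Ck}d$ | tight | Thm. 4 |
| same, balanced signs | Gaussian | $k^2d\le n\le e^{ck}d$ | not tight | Thm. 5 |

*Table I. Guarantees for the semidefinite relaxation.*

### A. Related works

Kim and Pilanci [4] study a relaxation with randomly sampled patterns and give an $O(\sqrt{\log n})$ approximation on Gaussian data with $n\asymp d$. For classification, Wang and Pilanci [3] solve orthogonally separable instances exactly and approximate some others. Copositive and completely positive reformulations appear in [5], [6]. The closest program to ours is the doubly nonnegative relaxation of Prakhya, Birdal and Yurtsever [6], whose tightness is evaluated numerically. Exact semidefinite programs are known for quadratic activations [7], [8]. We know of no earlier polynomial-size relaxation of ReLU training that recovers general planted networks in growing dimension.

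Dual certificates for the infinite-width problem are studied in [9]–[11]. In particular, Akiyama and Suzuki [9] prove finite-sample recovery of orthogonal neurons with positive weights. A certificate of this kind is an inequality over a whole sphere, and its existence does not give a tractable program.

Specialized algorithms learn ReLU networks from Gaussian inputs [12]–[14]. Under structural assumptions, some depend only polynomially on $k$. They do not certify a global optimum of the weight-decay problem, and their analyses use the Gaussian law of the inputs.

Several ingredients have precedents. Our relaxation follows the lifting schemes of Sherali–Adams [15] and Lasserre [16]. Samples in the Gaussian tails are exploited in [13]. Second differences locate ReLU kinks in model extraction with queries [17]. Certifying anti-concentration inside a semidefinite program is central to [18]. The reweighting argument in Theorem 3 comes from robust mean estimation [19].

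### B. Notation

The rows of $X\in\mathbb R^{n\times d}$ are $x_1,\dots,x_n$. We write $[n]=\{1,\dots,n\}$, $\mathbb I(\cdot)$ for an indicator, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ without subscripts denote positive absolute constants that may change between occurrences.

### C. Organization

Section II previews the main result. Section III defines the relaxation, and Section IV gives the deterministic recovery theorem. Section V treats random data and the phase transition. Section VI concludes. All proofs are in the appendices.

## II. A Preview: Exact Training in Polynomial Size

We consider the minimum norm interpolation problem
$$
\min_{\alpha,u}\ \frac12\sum_{\ell=1}^m\big(\alpha_\ell^2+\|u_\ell\|^2\big)\quad\text{s.t.}\quad\sum_{\ell=1}^m\alpha_\ell(Xu_\ell)_+=y. \tag{1}
$$
Let $\mathrm{OPT}$ be its infimum over all widths $m$. The labels are $y_i=f^*(x_i)$, where
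$$
f^*(x)=\sum_{j=1}^kc_j(x^Tw_j)_+,\qquad \|w_j\|=1,\quad c_j\ne0. \tag{2}
$$
For $\Delta\in(0,1]$, we call $f^*$ *$\Delta$-separated* if $1-(w_j^Tw_l)^2\ge\Delta^2$ for all $j\neq l$.

**Theorem 1 (informal).** *There is a semidefinite relaxation of (1), of size $\mathrm{poly}(n,d)$ and built from $(X,y)$ alone, with the following property. Fix $k$, $\Delta$ and a noise level. Given $O(d)$ inputs with bounded second moment, perturbed by Gaussian noise, with high probability it solves (1) exactly and recovers every $\Delta$-separated network with $k$ neurons.*

To see the mechanism, suppose that we could choose the inputs. For $z\perp w_j$ and small $h$, consider
$$
\frac{|(z+2hw_j)^Tu|-|(z+hw_j)^Tu|-|(z-hw_j)^Tu|+|(z-2hw_j)^Tu|}{2h}.
$$
This quantity lies between $0$ and $|w_j^Tu|$, and equals $1$ at $u=w_j$. It vanishes unless $u^\perp$ separates the points $z\pm2hw_j$. Averaging over $z$ and summing over $j$ with the signs of $c_j$ gives a candidate dual certificate.

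There are two obstacles. The four points are not samples, and in high dimension no sample points in a nearby direction. Also, the relaxation must deduce that one neuron cannot be counted for several $j$, although it sees only a few activations at a time. We overcome both with errors bounded by a small multiple of the slack in the certificate. These errors vanish at the planted solution, which is why recovery is exact.

## III. Semidefinite Formulation of ReLU NNs

Describe a neuron by $\theta=(a,u)\in\mathbb R^{1+d}$, where $a$ is the magnitude of its output weight, and by an activation pattern $b\in\{\pm1\}^n$. A *form of degree $t$* is a function $F=g_0(b)a+g(b)^Tu$ whose coefficients are polynomials of degree at most $t$ on $\{\pm1\}^n$.

**Definition 1.** Let $\mathcal K_t$ be the cone of linear functionals $L$, defined on the span of products of two forms of degree $t$, such that:

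- **(K1)** $L[F^2]\ge0$ for every form $F$ of degree $t$.
- **(K2)** $L[\mathbb I(b_S=\beta)FF']\ge0$ for all $S\subseteq[n]$ with $|S|\le t$, all $\beta\in\{\pm1\}^S$, and all $F,F'\in\{a\}\cup\{b_ix_i^Tu:i\in S\}$.

The relaxation of level $t$ is
$$
\begin{aligned}
\mathrm{SDP}_t=\min_{L_+,L_-\in\mathcal K_t}\ &\tfrac12(L_++L_-)\big[\|\theta\|^2\big]\\
\text{s.t. }\ &(L_+-L_-)\Big[\tfrac{1+b_i}{2}\,a\,x_i^Tu\Big]=y_i,\qquad i\in[n].
\end{aligned}\tag{3}
$$
This is a semidefinite program with two matrix variables of order at most $(d+1)(n+1)^t$ and, for fixed $t$, polynomially many linear constraints. Its sublevel sets are bounded, since in the monomial basis every diagonal entry is the value of $L_\pm$ on a squared coordinate of $\theta$. Standard methods solve it to any prescribed accuracy in polynomial time. Our statements concern its exact optimum.

Every network feasible for (1) gives a feasible pair with the same objective. Let $L_+$ sum the evaluations at $\theta=(|\alpha_\ell|,u_\ell)$ and $b=\operatorname{sign}(Xu_\ell)$ over the neurons with $\alpha_\ell\ge0$, where $\operatorname{sign}0=1$. Let $L_-$ do the same for $\alpha_\ell<0$. Hence
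$$
\mathrm{SDP}_t\le\mathrm{SDP}_{t+1}\le\mathrm{OPT}
$$
for all data. We call the relaxation *tight* if $\mathrm{SDP}_t=\mathrm{OPT}$.

**Decoding.** For each of $L_\pm$, list the matrices $L_\pm[\mathbb I(b_S=\beta)\theta\theta^T]$ with $|S|=2$ that have rank one. From each family of proportional matrices keep one largest member. Write it as $(a,u)(a,u)^T$ with $a\ge0$, and output the neuron $\pm a(x^Tu)_+$.

## IV. A Focusing Condition and Recovery of Nonlinear Neurons

A *cloud* is a random vector $x=\gamma x_i$, where the pair $(i,\gamma)\in[n]\times(0,\infty)$ takes finitely many values. It is thus a rescaling and reweighting of the samples.

**Definition 2 (Focusing Condition).** The matrix $X$ satisfies $\mathrm{FC}(\varepsilon)$ if for every unit vector $z$ there is a cloud $x$ with
$$
\mathbb E\,(x-z)(x-z)^T\preceq\varepsilon^2I_d. \tag{FC}
$$

The condition involves neither the planted model nor activation patterns. It is preserved when arbitrary rows are added to $X$. It holds if the directions of the rows form an $\varepsilon$-net of the sphere, but it is much weaker, since $\|x-z\|$ may be of order $\varepsilon\sqrt d$.

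**Theorem 2.** *Let $\kappa=\Delta/(8k^2)$ and $t\ge6$. Suppose that $X$ satisfies $\mathrm{FC}(\kappa^{71})$. Then the following hold for every $\Delta$-separated network (2).*

1. *$\mathrm{SDP}_t=\mathrm{OPT}=\sum_j|c_j|$.*
2. *Decoding any optimal solution of (3) gives a globally optimal network*
$$
\hat f(x)=\sum_{j=1}^kc_j\big[(1-\pi_j)(x^Tw_j)_++\pi_j(-x^Tw_j)_+\big],\qquad \pi_j\in[0,1],\quad\sum_jc_j\pi_jw_j=0. \tag{4}
$$
*In particular, $\hat f=f^*$ on $\mathbb R^d$. If the $w_j$ are linearly independent, then $\pi=0$ and the decoded neurons are the planted ones.*
3. *For every $m\ge k$, every global minimizer of (1) has the form (4), up to zero neurons, permutation, and splitting of neurons into positively parallel copies.*

All networks (4) have the same cost and compute the same function, so this ambiguity cannot be removed. The exponent $71$ is not optimized.

**Remark 1 (skip connection).** Suppose that an unpenalized linear term is added to (1), (2) and (3). Our certificate annihilates linear functions, so the same proof gives tightness and recovery of $f^*$. Every bias-free two-layer ReLU network is a linear function plus a network with pairwise nonparallel neurons. This version therefore covers all of them.

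## V. Phase Transitions

### A. Uniform (strong) recovery from perturbed data

**Theorem 3.** *Let $\bar X$ be any fixed matrix with $\|\bar X\|\le\sqrt n$. Let $X=\bar X+\sigma G$, where $G$ has i.i.d. standard Gaussian entries and $\sigma\in(0,1]$. If $\varepsilon\in(0,1)$ and $n\ge \exp\big(C/(\sigma\varepsilon)^2\big)\,d$, then $X$ satisfies $\mathrm{FC}(\varepsilon)$ with probability at least $1-e^{-d}$.*

**Corollary 1.** *In this model, suppose that*
$$
n\ge\exp\big(\sigma^{-2}(2k/\Delta)^{C}\big)\,d .
$$
*With probability at least $1-e^{-d}$, the conclusions of Theorem 2 hold simultaneously for all $\Delta$-separated networks with $k$ neurons.*

The dependence on $d$ is optimal, since recovering even one arbitrary neuron needs $d$ samples. The program is given none of $k$, $\Delta$, $\sigma$ and $\bar X$. Gaussian data correspond to $\bar X=0$ and $\sigma=1$.

### B. The threshold for orthonormal neurons

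For the next two results, $X$ has i.i.d. standard Gaussian entries and $w_1,\dots,w_k$ are fixed and orthonormal.

**Theorem 4 (success).** *If $t\ge3$ and $n\ge e^{Ck}d$, then with probability at least $1-e^{-d}$ we have $\mathrm{SDP}_t=\mathrm{OPT}=\sum_j|c_j|$.*

**Theorem 5 (failure).** *Suppose that $c_j\in\{\pm1\}$ and $\sum_jc_j=0$. If $n\ge k^2d$ and $t^4\log n\le cd$, then with probability at least $1-C/\sqrt k$,*
$$
\mathrm{SDP}_t\le C\sqrt{k\log(n/d)},\qquad\mathrm{OPT}\ge k/6 .
$$
*In particular, the relaxation is not tight if also $n\le e^{ck}d$.*

Since $k\le d$, the condition on $t$ is automatic for fixed $t$ and large $k$ when $\log(n/d)$ is at most a small multiple of $k$. For balanced signs, every fixed level $t\ge3$ therefore becomes tight at $\log(n/d)\asymp k$. Raising the level as far as $c(d/\log n)^{1/4}$ does not change this order.

## VI. Conclusion

On planted data, the exponentially large convex formulation of ReLU training can be replaced by one semidefinite program of polynomial size. It returns the planted network and certifies global optimality at every width, from a number of samples linear in the dimension.

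The program and the constants are too large for practical use. Theorem 5 concerns the hierarchy (3), and does not locate the recovery threshold of (1) itself. It remains open to find the smallest level at which Theorem 2 holds, and to treat biases, normalization layers and noisy labels.

## Appendix A. Proofs in Section IV

It suffices to treat $t=6$, since a functional of higher level restricts to one of level $6$. Let $V=\operatorname{span}\{w_j\}$ and let $\Pi$ be the orthogonal projection onto $V$. Put
$$
s_j=w_j^Tu,\qquad r_j=u-s_jw_j .
$$
We use $\kappa\le1/(8k^2)$ throughout, and set
$$
M=\lceil\kappa^{-12}\rceil,\quad\tau=\kappa^{14},\quad h=\kappa^{21},\quad\delta=12\sqrt k\,\kappa^{71}\le\kappa^{69},\quad K=160k/h^2\le\kappa^{-45}.
$$

### A. Centered clouds and probes

**Lemma 1.** *For each $z$ with $\delta\le\|z\|\le2$ there is a cloud $x=z+\xi$ such that*
$$
\mathbb E\xi=0,\qquad\mathbb E\xi\xi^T\preceq\delta^2I_d,\qquad\max_j|\xi^Tw_j|\le\delta\ \text{ surely}. \tag{5}
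$$

*Proof.* Write $\varepsilon=\kappa^{71}$. For a unit vector $v$, let $z'=z+6\varepsilon v$, so that $0<\|z'\|\le3$. Scaling (FC) gives a cloud whose second moment about $z'$ is at most $9\varepsilon^2I_d$.

Condition on $\max_j|(x-z')^Tw_j|\le3\sqrt{2k}\,\varepsilon$. By Chebyshev's inequality, this event has probability at least $1/2$. The conditioned cloud thus has second moment at most $18\varepsilon^2I_d$ about $z'$. It satisfies the last two requirements of (5), and $v^T\mathbb E\xi\ge(6-\sqrt{18})\varepsilon>0$.

Those two requirements are preserved by mixtures. The attainable values of $\mathbb E\xi$ therefore form a convex set that meets every open half-space $\{v^T\cdot>0\}$. By separation, this set contains $0$. ∎

Fix one such cloud for each center. For each $j$, choose $z_j\in V\cap w_j^\perp$ with
$$
\|z_j\|\le1,\qquad|z_j^Tw_l|\ge2\kappa\quad(l\ne j).
$$
To obtain it, let $g$ be standard Gaussian on $V\cap w_j^\perp$. Each event $|g^Tw_l|<\Delta/(2k)$ has probability at most $1/(2k)$, and $\|g\|>2\sqrt k$ has probability at most $1/4$. Take $z_j=g/(2\sqrt k)$ for a realization outside these events.

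Let $E_j$ be an orthonormal basis of $V\cap w_j^\perp$. A *probe* of neuron $j$ is drawn in two stages. First draw its base point
$$
z=z_j+\tau\sum_{e\in E_j}m_ee,\qquad m_e\ \text{i.i.d. uniform on }[M].
$$
Then, for $q\in\{\pm1,\pm2\}$, independently draw $x^{(q)}=z+qhw_j+\xi^{(q)}$ from the cloud centered at $z+qhw_j$. Let $b^{(q)}$ be the sign variable of the row underlying $x^{(q)}$.

Since $\|z-z_j\|\le\tau M\sqrt k\le\kappa/2$, Lemma 1 applies to these centers, and the following hold.

- **(G1)** $\operatorname{sign}(q)\,w_j^Tx^{(q)}\ge h/2$.
- **(G2)** For $l\neq j$, we have $|z^Tw_l|\ge\kappa$. Each $w_l^Tx^{(q)}$ has the sign of $w_l^Tz_j$ and modulus at least $h/2$.
- **(G3)** $\|z\|\le2$ and $\mathbb E\,x^{(q)}x^{(q)T}\preceq5I_d$.

Expectations below are over probes, and they commute with $L$. Define
$$
I_j=\mathbb I(b^{(2)}\ne b^{(-2)}),\quad J_j=\tfrac12(b^{(2)}-b^{(-2)}),\quad P_j=\mathbb EI_j,\quad B_j=\mathbb EJ_j,
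$$
$$
T_j=\frac1{2h}\,\mathbb E\big[b^{(2)}x^{(2)}-b^{(1)}x^{(1)}-b^{(-1)}x^{(-1)}+b^{(-2)}x^{(-2)}\big]^Tu .
$$
Thus $P_j$ and $B_j$ are polynomials in $b$ of degree at most two, and $J_j^2=I_j$.

### B. Three rules

Fix $L\in\mathcal K_6$. By (K1), $L[FF']$ is a positive semidefinite bilinear form on forms of degree $6$. We may therefore use the Cauchy–Schwarz and Jensen inequalities. An *indicator* is a $\{0,1\}$-valued function of $b$.

**(R1)** If indicators $\chi\le\chi'$ together depend on $p$ signs and $F$ has degree $6-p$, then $0\le L[\chi F^2]\le L[\chi'F^2]$. Indeed, $\chi F^2$ and $(\chi'-\chi)F^2$ are squares.

**(R2)** If $\chi$ depends on at most four signs and $F$ has degree $0$, then $L[\chi P_j^2F^2]$ and $L[\chi B_j^2F^2]$ are at most $L[\chi P_jF^2]$. This is Jensen's inequality for the forms $\chi I_jF$ and $\chi J_jF$.

**(R3)** Let $x=\gamma x_i$ and $x'=\gamma'x_{i'}$ with $\gamma\gamma'>0$. Let $\chi\le\mathbb I(b_i\ne b_{i'})$ depend on at most six signs, including these two. Then, for any vector $z$,
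$$
L[\chi(z^Tu)^2]\le L\big[\chi\,((x-z)^Tu)^2\big]+L\big[\chi\,((x'-z)^Tu)^2\big].
$$
Indeed, (K2) gives $L[\chi(x^Tu)(x'^Tu)]\le0$, while
$$
2(x^Tu)(x'^Tu)=(z^Tu)^2-((x-z)^Tu)^2-((x'-z)^Tu)^2+((x+x'-z)^Tu)^2 .
$$

### C. The certificate inequality

Fix $\mathcal J\subseteq[k]$ and define
$$
\hat a=\sum_{j\in\mathcal J}B_js_j,\qquad\hat u=\sum_{j\in\mathcal J}P_js_jw_j,\qquad\hat\theta=(\hat a,\hat u).
$$
We track a residual $R$, a misalignment $D$ and an overlap $\Gamma$:
$$
R=L\|\theta-\hat\theta\|^2,\qquad D=\sum_{j\in\mathcal J}L\big[P_j\|r_j\|^2\big],\qquad\Gamma=\sum_{j\ne l\in\mathcal J}\Gamma_{jl},\qquad\Gamma_{jl}=L\big[P_jP_l\|\Pi u\|^2\big].
$$
The last sum is over ordered pairs. All these quantities are nonnegative. Put $\Phi=R+D$.

**Proposition 1.** *For every $L\in\mathcal K_6$ we have $\Phi\le4kR$ and*
$$
\tfrac12L\|\theta\|^2-\sum_{j\in\mathcal J}L[aT_j]+\sum_{j\notin\mathcal J}L[aT_j]\ \ge\ R/4 .
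$$

*Proof.* In Steps 1–3, sums over neurons run over $\mathcal J$.

**Step 1: two algebraic bounds.** Expanding the square gives
$$
\|\theta-\hat\theta\|^2=\|\theta\|^2-2a\hat a+\sum_j(B_j^2+P_j^2-2P_j)s_j^2+\sum_{j\ne l}\big(B_jB_l+w_j^Tw_l\,P_jP_l\big)s_js_l .
$$
By (R2), $L$ is nonpositive on the first sum. For independent probes, Cauchy–Schwarz bounds both $|L[J_jJ_ls_js_l]|$ and $|L[I_jI_ls_js_l]|$ by $L[I_jI_l\|\Pi u\|^2]$. Hence
$$
L\|\theta\|^2-2L[a\hat a]\ge R-2\Gamma. \tag{6}
$$
Next, $r_j$ is the projection onto $w_j^\perp$ of $(u-\hat u)+\sum_{l\ne j}P_ls_lw_l$. By (R1) and (R2),
$$
L[I_j\|r_j\|^2]\le2R+2k\sum_{l\ne j}L[I_jP_ls_l^2].
$$
Averaging and summing over $j$ yields
$$
D\le2k(R+\Gamma). \tag{7}
$$

**Step 2: exceptional patterns.** Draw one or more probes, and let $\chi$ be an indicator of the signs of at most four of their points. Call $\chi$ *exceptional* if, for each $j\in\mathcal J$, there is a prescribed pair $x,x'$ of these points, with signs $b,b'$, such that surely
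$$
(x^Tw_j)(x'^Tw_j)>0,\qquad\chi\le\mathbb I(b\ne b').
$$
Let $\xi$ be the deviation of any one of the points from its center. We claim that every exceptional $\chi$ satisfies
$$
\mathbb E\,L[\chi\|\theta\|^2]\le K\Phi,\qquad\mathbb E\,L[\chi(\xi^Tu)^2]\le K\delta^2\Phi. \tag{8}
$$

Take $I_j$ from a further independent probe. Apply (R3) to $x/(x^Tw_j)$ and $x'/(x'^Tw_j)$ with $z=w_j$, noting that $(x/(x^Tw_j)-w_j)^Tu=x^Tr_j/(x^Tw_j)$. With (G1) and (G2), this gives
$$
L[\chi I_js_j^2]\le L[\mathbb I(b\ne b')I_js_j^2]\le\frac4{h^2}L\big[I_j\big((x^Tr_j)^2+(x'^Tr_j)^2\big)\big]. \tag{9}
$$
By (G3), $\sum_j\mathbb E\,L[\chi P_js_j^2]\le40D/h^2$. Now write $\theta=(\theta-\hat\theta)+\hat\theta$ and use (R1), (R2) and (5):
$$
\mathbb E\,L[\chi\|\theta\|^2]\le2R+4k\sum_j\mathbb E\,L[\chi P_js_j^2],
$$
$$
\mathbb E\,L[\chi(\xi^Tu)^2]\le2\delta^2R+2k\delta^2\sum_j\mathbb E\,L[\chi P_js_j^2].
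$$
This proves (8). If $\psi$ is a function of the same signs with $\psi^2=\chi$, Cauchy–Schwarz also gives
$$
\big|\mathbb E\,L[\psi\,a\,\xi^Tu]\big|\le K\delta\Phi. \tag{10}
$$

**Step 3: the overlap is small.** Fix $j\ne l$ in $\mathcal J$. Take independent probes of $j$ and $l$, with base points $z$ and $z'$. By (G2), $I_jI_l$ is exceptional: for neuron $j$ use the outer pair of probe $l$, and for every other neuron use the outer pair of probe $j$. Applying (R3) to each outer pair, and then (8), gives
$$
\mathbb E\,L[I_jI_l(z^Tu)^2],\ \ \mathbb E\,L[I_jI_l(z'^Tu)^2]\ \le\ Z:=16h^2\Gamma_{jl}+4K\delta^2\Phi. \tag{11}
$$

Fix $e\in E_j$. Draw a second probe of $j$, with base point $\tilde z$ and indicator $\tilde I_j$. It shares the coordinates $m_{e'}$, $e'\ne e$, with the first probe and is otherwise independent. Jensen's inequality over the shared coordinates gives
$$
L[P_lP_j^2(e^Tu)^2]\le\mathbb E\,L[I_lI_j\tilde I_j(e^Tu)^2].
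$$
Given the first probe of $j$ and the probe of $l$, the event $\tilde z=z$ has probability $1/M$. By (R1), it contributes at most $L[P_lP_j(e^Tu)^2]/M$. On its complement, $\tau^2(e^Tu)^2\le2(z^Tu)^2+2(\tilde z^Tu)^2$, so by (R1) and (11) the contribution is at most $4Z/\tau^2$. Summing over $e$,
$$
L\big[P_lP_j^2\|\Pi r_j\|^2\big]\le\Gamma_{jl}/M+4kZ/\tau^2. \tag{12}
$$

Since $z'^Tu=(z'^Tw_j)s_j+z'^T\Pi r_j$, properties (G2) and (G3) give the following inequality of quadratic forms in $u$:
$$
\kappa^2\|\Pi u\|^2\le2(z'^Tu)^2+9\|\Pi r_j\|^2. \tag{13}
$$
Multiply it by $(I_lP_j)^2$, apply $L$ and average. By (R2), (11) and (12),
$$
A:=L\big[P_lP_j^2\|\Pi u\|^2\big]\le\kappa^{-2}\big(9\Gamma_{jl}/M+38kZ/\tau^2\big).
$$
Next use (13) with $j$ and $l$ exchanged, multiplied by $I_jI_l$. With $\gamma=\kappa^5$, we obtain
$$
\kappa^2\Gamma_{jl}\le2Z+9L\big[P_jP_l\|\Pi r_l\|^2\big]\le2Z+\tfrac92\big(\gamma D+A/\gamma\big).
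$$
The last step uses $L[(P_j-\gamma)^2P_l\|\Pi r_l\|^2]\ge0$. Substituting the bound on $A$ and the parameter values,
$$
\Gamma_{jl}\le5\kappa^3D+41\kappa^3\Gamma_{jl}+\kappa^{-40}Z\le\tfrac12\Gamma_{jl}+(5\kappa^3+4\kappa^{53})\Phi .
$$
Thus $\Gamma\le11k^2\kappa^3\Phi\le\Phi/(24k)$. By (7), $\Phi\le3kR+\Phi/12$, so $\Phi\le4kR$. Now (6) gives
$$
\tfrac12L\|\theta\|^2-L[a\hat a]\ge R/3. \tag{14}
$$

**Step 4: the second differences.** For a probe of any neuron $j$, put $Y_q=u^Tx^{(q)}$. By (K2), $L[a(b^{(q)}-b^{(q')})Y_q]\ge0$ for all $q,q'$. Therefore
$$
L[ab^{(1)}(Y_2-Y_1)]\le L[a(b^{(2)}Y_2-b^{(1)}Y_1)]\le L[ab^{(2)}(Y_2-Y_1)]. \tag{15}
$$
Here $Y_2-Y_1=hs_j+(\xi^{(2)}-\xi^{(1)})^Tu$. Given the base point, the deviations are independent and centered. Hence, as polynomials in $b$,
$$
\mathbb E\,b^{(2)}(\xi^{(2)}-\xi^{(1)})=\mathbb E\,(b^{(2)}-b^{(1)})\xi^{(2)},\qquad\mathbb E\,b^{(1)}(\xi^{(2)}-\xi^{(1)})=\mathbb E\,(b^{(2)}-b^{(1)})\xi^{(1)}.
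$$
The indicator $\mathbb I(b^{(1)}\ne b^{(2)})$ is exceptional by (G1) and (G2). By (10), the averaged noise term on either side of (15) has modulus at most $2K\delta\Phi$. The same reasoning applies to $q=-1,-2$. With $J_j'=(b^{(1)}-b^{(-1)})/2$, we get
$$
\mathbb E\,L[aJ_j's_j]-2K\delta\Phi/h\ \le\ L[aT_j]\ \le\ L[aB_js_j]+2K\delta\Phi/h. \tag{16}
$$

Suppose that $j\notin\mathcal J$. Then $J_j'^2$ is exceptional by (G2). Moreover,
$$
2hs_j=Y_1-Y_{-1}-(\xi^{(1)}-\xi^{(-1)})^Tu,
$$
and $L[aJ_j'(Y_1-Y_{-1})]\ge0$ by (K2). So (10) and (16) give $L[aT_j]\ge-3K\delta\Phi/h$.

Use this bound for $j\notin\mathcal J$ and the upper bound in (16) for $j\in\mathcal J$. The total error is at most $3kK\delta\Phi/h\le12k^2\kappa^3R\le R/12$. Subtracting it from (14) proves the proposition. ∎

### D. Proof of Theorem 2

*Optimal value.* Collecting the coefficients of each row, write $T_j=\sum_i\lambda_i^{(j)}b_ix_i^Tu$. Centering, (G1) and (G2) give
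$$
\sum_i\lambda_i^{(j)}x_i=0,\qquad\sum_i\lambda_i^{(j)}|x_i^Tw_l|=\mathbb I(j=l). \tag{17}
$$
Every feasible pair therefore satisfies
$$
(L_+-L_-)[aT_j]=2\sum_i\lambda_i^{(j)}y_i=c_j .
$$
Apply Proposition 1 to $L_\pm$ with $\mathcal J_\pm=\{j:\pm c_j>0\}$, and add the two inequalities. The objective of (3) is at least $\sum_j|c_j|+(R_++R_-)/4$. The planted network, with its two layers balanced, has cost $\sum_j|c_j|$. This proves part 1. It also shows that $R=\Phi=0$ for both members of an optimal pair.

*Structure of an optimum.* Fix one member $L$ and its set $\mathcal J$. Write $F\equiv F'$ if $L[(F-F')^2]=0$, coordinatewise for vectors. For $w=\pm w_j$ with $j\in\mathcal J$, use a probe of $j$ to define
$$
I^w=\mathbb I(b^{(2)}=\pm1,\ b^{(-2)}=\mp1),\qquad F_w=(\mathbb EI^w)\,w^Tu,\qquad p_w=L[F_w^2].
$$
Then $\hat\theta=\sum_wF_w\cdot(1,w)$. Since $R=0$, rule (R1) gives $\chi\theta\equiv\chi\hat\theta$ for every indicator $\chi$ of at most two signs.

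By (8), every realization of an exceptional indicator $\chi$ has $\chi\theta\equiv0$. Mark an independent probe by a tilde. For $w\ne w'$, the indicator $I^w\tilde I^{w'}$ is exceptional. This includes $w'=-w$, in which case it forces $b^{(2)}\ne\tilde b^{(2)}$. Consequently $L[\chi F_wF_{w'}]=0$ for every indicator $\chi$ of at most two signs, and
$$
L[\chi\theta\theta^T]=\sum_wL[\chi F_w^2]\,(1,w)(1,w)^T,\qquad0\le L[\chi F_w^2]\le p_w. \tag{18}
$$

For a fixed realization of $I^w$, the same observation gives $I^wF_{w'}\equiv0$ when $w'\ne w$. Also $(1-I^w)F_w\equiv0$, because
$$
(1-I^w)\tilde I^w\le\mathbb I(b^{(2)}\ne\tilde b^{(2)})+\mathbb I(b^{(-2)}\ne\tilde b^{(-2)}),
$$
and both indicators on the right are exceptional. So the block (18) with $\chi=I^w$ equals $p_w(1,w)(1,w)^T$. The vectors $(1,w)$ are pairwise nonparallel, so a block has rank one exactly when a single term of (18) is nonzero. Decoding therefore returns precisely the neurons $\pm p_w(x^Tw)_+$ with $p_w>0$.

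*The decoded network.* Suppose that $x_i^Tw\ne0$, where $w=\pm w_j$. One outer probe point lies on the same side of $w^\perp$ as $x_i$, and on $I^w$ its sign variable equals $\operatorname{sign}(x_i^Tw)$. Applying (R3) as in (9) bounds
$$
L\big[I^w\,\mathbb I(b_i\ne\operatorname{sign}(x_i^Tw))\,s_j^2\big]
$$
by a finite multiple of $L[I_j\|r_j\|^2]$, which vanishes because $D=0$. Hence $\mathbb I(b_i\ne\operatorname{sign}(x_i^Tw))F_w\equiv0$. By (18),
$$
L\big[\mathbb I(b_i=1)\,a\,x_i^Tu\big]=\sum_wp_w(x_i^Tw)_+ .
$$
So the decoded network $\hat f$ interpolates the data. By (17), $p_{w_j}+p_{-w_j}=|c_j|$. With $\pi_j=p_{-w_j}/|c_j|$,
$$
f^*(x)-\hat f(x)=x^T\sum_jc_j\pi_jw_j .
$$
This linear function vanishes on the rows of $X$. They span $\mathbb R^d$, since (FC) would fail for a unit vector orthogonal to all of them. This proves part 2.

Finally, for $m\ge k$ a global minimizer of (1) gives an optimal pair made of point evaluations. For such a functional, $F\equiv0$ means that $F$ vanishes at each neuron. At each neuron we thus have $\theta=\sum_wF_w\cdot(1,w)$, with $F_wF_{w'}=0$ for $w\ne w'$. Every neuron is therefore a multiple of some $(1,w)$, and the squares of these multiples sum to $p_w$. This proves part 3. ∎

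## Appendix B. Proofs in Section V

Besides elementary concentration inequalities, we use two standard facts.

**(F1)** Take $n$ independent observations, a class of events of VC dimension $O(d)$, and $\eta\ge C\sqrt{d/n}$. With probability at least $1-2e^{-c\eta^2n}$, all empirical frequencies are within $\eta$ of their expectations. This follows from the bounded differences inequality and [20, Thm. 8.3.23], whose proof does not require identical distributions.

**(F2)** Let $X$ be standard Gaussian with $n\ge d$ and $\log n\le cd$. With probability at least $1-2e^{-cd}$,
$$
\sqrt d\,\|\lambda\|\le C\Big(\|X^T\lambda\|+\sqrt{\log(en/d)}\,\|\lambda\|_1\Big)\qquad\text{for all }\lambda\in\mathbb R^n .
$$
This follows from the robust null space property of $X^T/\sqrt d$ of order $cd/\log(en/d)$, applied to the largest coordinates of $\lambda$ [21, Thms. 6.13 and 9.2].

### A. Proof of Theorem 3

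By Minkowski's inequality, it suffices to prove (FC) with $\varepsilon/2$ on an $\varepsilon/2$-net of the sphere. Such a net can be chosen with at most $(6/\varepsilon)^d$ points. Fix $z$ in it and put $\rho=64/\varepsilon$.

Let $g_i$ be the rows of $G$. Retain index $i$ if $\rho\le\sigma g_i^Tz\le\rho+\sigma$. This has probability $p\ge\exp(-C/(\sigma\varepsilon)^2)$. Put $\zeta_i=x_i-\rho z$. For every unit vector $v$,
$$
\mathbb E\big[(\zeta_i^Tv)^2\mid i\text{ retained}\big]\le2(\bar x_i^Tv)^2+2 .
$$
The expected number of retained indices with $|\zeta_i^Tv|>8$ is therefore at most $pn/16$. By (F1) with $\eta=p/8$, both of the following hold with probability at least $1-2e^{-cp^2n}$:

- At least $7pn/8$ indices are retained.
- For every unit $v$, at most $3pn/16$ retained indices have $|\zeta_i^Tv|>8$.

On this event, for every $Q\succeq0$ of trace one, some retained index has $\zeta_i^TQ\zeta_i\le32^2$. Suppose otherwise, and draw $g\sim\mathcal N(0,Q)$. For each retained $i$,
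$$
\mathbb P\big(|\zeta_i^Tg|>16,\ \|g\|\le2\big)\ge\mathbb P\big(|\mathcal N(0,1)|>\tfrac12\big)-\tfrac14>\tfrac13 .
$$
Some $v=g/\|g\|$ then has $|\zeta_i^Tv|>8$ for more than $7pn/24$ retained indices, a contradiction.

The minimax theorem now gives a probability vector $\nu$ on the retained indices with $\sum_i\nu_i\zeta_i\zeta_i^T\preceq32^2I_d$. The cloud $x_i/\rho$ with $i\sim\nu$ satisfies (FC) with $\varepsilon/2$. A union bound over the net finishes the proof. ∎

### B. Proof of Theorem 4

Let $V$ and $\Pi$ be as in Appendix A, put $\varsigma_j=\operatorname{sign}c_j$, and now let $\delta=1/30$. For $\omega\in\{\pm1\}^k$ define
$$
z^\pm(\omega)=\sum_j\omega_j\big(1\pm\tfrac12\varsigma_j\big)w_j,\qquad v(\omega)=z^+(\omega)-z^-(\omega)=\sum_j\varsigma_j\omega_jw_j .
$$

*Clouds.* Fix one of these $2^{k+1}$ centers $z$, and use the $w_j$ as coordinates on $V$. The Gaussian density on $V$ is at least $e^{-O(k)}$ on the cube $30z+[-1,1]^k$. By rejection sampling, we can retain each row with probability $e^{-O(k)}$ so that the retained rows are i.i.d. of the form $30z+\zeta_i$. Here $\zeta_i$ is uniform on $[-1,1]^k$ in $V$ and, independently, standard Gaussian on $V^\perp$.

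With probability at least $1-2^{-k-1}e^{-d}$, the number $N$ of retained rows is at least $C8^kd$, and:

- Every open half-space through the origin contains at least $N/4$ of the $\zeta_i$, by (F1).
- $N^{-1}\sum_i\zeta_i\zeta_i^T\preceq2I_d$, by sub-Gaussian covariance estimation [20, Thm. 4.6.1].
- $N^{-1}\sum_i\prod_j(1+\omega_j\zeta_i^Tw_j)\le2$ for all $\omega$. This is Hoeffding's inequality, since the summands have mean $1$ and lie in $[0,2^k]$.

The first property and separation give probability weights $\nu_i\le4/N$ with $\sum_i\nu_i\zeta_i=0$. Scaling the rows by $1/30$ yields a cloud $z+\xi$ with
$$
\mathbb E\xi=0,\quad\mathbb E\xi\xi^T\preceq8\delta^2I_d,\quad|\xi^Tw_j|\le\delta,\quad\mathbb E\prod_j(1+\omega_j\xi^Tw_j/\delta)\le8\ \text{ for all }\omega. \tag{19}
$$
A union bound provides such clouds at all centers.

*Certificate.* Draw $\omega$ uniformly and put $v=v(\omega)$. Independently draw $x^\pm=z^\pm(\omega)+\xi^\pm$ from their clouds, and a second copy $x'$ of $x^+$. Let $b^+,b^-,b'$ be the corresponding sign variables. Define
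$$
T=\mathbb E[b^+x^+-b^-x^-]^Tu=\sum_i\lambda_ib_ix_i^Tu .
$$
Then $\sum_i\lambda_ix_i=\mathbb Ev=0$ and $\sum_i\lambda_i|x_i^Tw_j|=\varsigma_j$. Hence every feasible pair has $(L_+-L_-)[aT]=\sum_j|c_j|$. It remains to show that $2L[aT]\le L\|\theta\|^2$ for all $L\in\mathcal K_3$. Exchanging $z^+$ and $z^-$ then gives the same inequality for $-T$.

Since $\mathbb Evv^T=\Pi$,
$$
\Psi:=L\|\theta\|^2-2\,\mathbb E\,L[ab^+v^Tu]=\mathbb E\,L[(a-b^+v^Tu)^2]+L\|u-\Pi u\|^2\ge0 .
$$
By (K2) and centering,
$$
L[aT]\le\mathbb E\,L[ab^+(x^+-x^-)^Tu]=\mathbb E\,L[ab^+v^Tu]+\mathbb E\,L[a(b^+-b')u^T\xi^+]. \tag{20}
$$
Let $\chi=\mathbb I(b^+\ne b')$. The identity $2\chi a=\chi(a-b^+v^Tu)+\chi(a-b'v^Tu)$ shows that $\mathbb E\,L[\chi a^2]\le\Psi$.

Given all previous draws, choose $\omega''\in\{\pm1\}^k$ with independent coordinates of means $\varsigma_jw_j^T\xi^+/\delta$. Then $v''=v(\omega'')$ has conditional mean $\Pi\xi^+/\delta$. By (19), the law of $\omega''$ is at most eight times the uniform law. Let $b''$ be the sign variable of a draw from the cloud at $z^+(\omega'')$. Jensen's inequality gives
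$$
\mathbb E\,L[\chi(u^T\Pi\xi^+)^2]\le\delta^2\,\mathbb E\,L[\chi(u^Tv'')^2]\le2\delta^2\,\mathbb E\,L\big[\chi a^2+(a-b''u^Tv'')^2\big]\le18\delta^2\Psi .
$$
The corresponding quantity for the component of $\xi^+$ in $V^\perp$ is at most $8\delta^2\Psi$. Thus $\mathbb E\,L[\chi(u^T\xi^+)^2]\le52\delta^2\Psi$. All forms used here have degree at most three.

By Cauchy–Schwarz, the last term of (20) is at most $2\sqrt{52}\,\delta\Psi\le\Psi/2$. Hence $2L[aT]\le L\|\theta\|^2$, as required. ∎

### C. Proof of Theorem 5

**Step 1: the labels are a linear function plus a bounded vector.** Put $B=\sqrt{k\log(en/d)}$. The function $f^*$ is $\sqrt k$-Lipschitz and has Gaussian mean zero, so $\mathbb P(|y_i|>s)\le2e^{-s^2/(2k)}$. Let $\tilde y_i=y_i\mathbb I(|y_i|>2B)$. Cauchy–Schwarz gives
$$
\mathbb E\tilde y_i^2\le Ckd/n,\qquad\mathbb E\tilde y_i^4\le Ck^2d/n .
$$
By Chebyshev's inequality, $\|\tilde y\|^2\le Ckd$ with probability at least $1-C/d$. Together with (F2), this shows that for all $\lambda$,
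$$
\lambda^Ty\le2B\|\lambda\|_1+C\sqrt{kd}\,\|\lambda\|\le CB\big(\|\lambda\|_1+\|X^T\lambda\|\big).
$$
By duality, $y=Xv+y'$ with $\|v\|\le CB$ and $\|y'\|_\infty\le CB$. Two ReLU neurons fit $Xv$ at cost $2\|v\|$.

**Step 2: the relaxation fits any bounded vector cheaply.** With probability at least $1-C/n$, all rows have $\|x_i\|^2\ge d/2$, and all cosines between distinct rows have modulus at most $C\sqrt{\log n/d}$. Fix such an $X$.

For $\eta\in[1/2,1]^n$, let $L_\eta$ be expectation under the following distribution. Take $a=1$ and $u\sim\mathcal N(0,I_d/d)$. Given $u$, let the $b_i$ be independent with means $\eta_i\operatorname{sign}(x_i^Tu)$. Then (K1) holds, and
$$
\tfrac12L_\eta\|\theta\|^2=1,\qquad L_\eta\Big[\tfrac{1+b_i}2\,a\,x_i^Tu\Big]=\frac{\eta_i\|x_i\|}{\sqrt{2\pi d}} .
$$

To check (K2), fix $S$ and $\beta$. The vector $g=(\sqrt d\,x_i^Tu/\|x_i\|)_{i\in S}$ is Gaussian with covariance $\Sigma$, where $\|\Sigma-I\|\le\varrho:=Ct\sqrt{\log n/d}$. Let $\nu$ have density $\prod_{i\in S}(1+\eta_i\beta_i\operatorname{sign}g_i)$ with respect to the standard Gaussian law. Each constraint in (K2) that is not a square is a positive multiple of
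$$
\mathbb E_\nu\big[H\exp\big(g^T(I-\Sigma^{-1})g/2\big)\big],\qquad H=\beta_ig_i\ \text{ or }\ H=\beta_i\beta_{i'}g_ig_{i'}\quad(i\ne i'). \tag{21}
$$
Under $\nu$ the coordinates are independent and their moduli are half-normal. So $\mathbb E_\nu H\ge1/(2\pi)$, $\mathbb E_\nu H^2=1$, and $\|g\|^2$ is chi-squared with at most $t$ degrees of freedom. By assumption, $\varrho t$ is at most a small constant. Hence (21) is at least
$$
\frac1{2\pi}-\big(\mathbb E_\nu(e^{\varrho\|g\|^2}-1)^2\big)^{1/2}\ge\frac1{2\pi}-C\varrho t>0 .
$$
Thus $L_\eta\in\mathcal K_t$.

If $y'\ne0$, put $\mu=15\|y'\|_\infty$ and $\eta_i=\frac34+y_i'\sqrt{2\pi d}/(\mu\|x_i\|)$, which lies in $[1/2,1]$. The pair $(\mu L_\eta,\ \mu L_{(3/4,\dots,3/4)})$ fits $y'$ at cost $2\mu$. Adding the two neurons from Step 1 gives $\mathrm{SDP}_t\le CB$. Since $n/d\ge4$, this is the stated bound.

**Step 3: every interpolating network is expensive.** Let $\varphi(x)=\sum_jc_j|x^Tw_j|$ and $\lambda_i=\varphi(x_i)/n$. Then $\mathbb E\varphi=0$ and $\mathbb E\varphi f^*=\frac k2(1-\frac2\pi)>0.18k$. By Chebyshev's inequality, $\lambda^Ty\ge k/6$ with probability at least $1-C/n$.

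The Hermite expansion of the absolute value has only even terms. For unit $u$ it follows that $0\le\operatorname{Cov}(|x^Tw_j|,|x^Tu|)\le(w_j^Tu)^2$, and so $|\mathbb E\,\varphi(x)(x^Tu)_+|\le1/2$. Symmetrization and contraction give
$$
\mathbb E\sup_{\|u\|\le1}\big|\lambda^T(Xu)_+-\mathbb E\,\varphi(x)(x^Tu)_+\big|\le4\sqrt{\mathbb E[\varphi^2\|x\|^2]/n}\le C\sqrt{kd/n}\le C/\sqrt k .
$$
With probability at least $1-C/\sqrt k$, we therefore have $|\lambda^T(Xu)_+|\le\|u\|$ for all $u$. Every network feasible for (1) then satisfies
$$
k/6\le\lambda^Ty\le\sum_\ell|\alpha_\ell|\,\|u_\ell\|\le\frac12\sum_\ell\big(\alpha_\ell^2+\|u_\ell\|^2\big).
$$
Hence $\mathrm{OPT}\ge k/6$. Since $k\le d\le n$, the failure probabilities sum to at most $C/\sqrt k$. ∎
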